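# The Optimal Online Guarantee for Submodular Value Minus Cost under a Large Cardinality Constraint, Given an Estimate of the Optimum

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the selection of at most $k$ elements to maximize $f-c$, where $f$ is non-negative, monotone and submodular, and $c$ is a non-negative linear cost. Elements arrive in adversarial order and decisions are irrevocable. Nikolakaki, Ene and Terzi showed that an algorithm that is told the number $\alpha f(\mathrm{OPT})-c(\mathrm{OPT})$ can earn that much when $\alpha=(3-\sqrt5)/2\approx0.382$.

We determine how far this can be improved. As $k\to\infty$, the optimal coefficient is $z/(1+z)\approx0.41676$, where $z\in(0,1)$ solves $\exp(-z)=1-z^2$. A deterministic threshold rule approaches this value. No randomized algorithm exceeds it, even with unlimited memory and time, and even on weighted coverage functions. For large $k$, we obtain matching bounds for every cost scaling $s>1$ and every multiplicative uncertainty in the estimate. We also show that telling the algorithm both $f(\mathrm{OPT})$ and $c(\mathrm{OPT})$ does not allow the coefficient $0.421$.

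## 1 Introduction

Many selection tasks reward a set of elements through a monotone submodular function $f$ and charge for it through a linear function $c$. A team, for example, is rewarded for the skills it covers and charged for its salaries. The resulting objective
$$g(Q)=f(Q)-c(Q)$$
can be negative, and the standard guarantees have the form
$$g(Q)\ \ge\ \alpha f(\mathrm{OPT})-c(\mathrm{OPT}). \tag{1}$$

Nikolakaki, Ene and Terzi [11] obtain such guarantees by applying simple rules to a scaled objective $f-s\cdot c$. Without a constraint, their online algorithm achieves $\alpha=1/2$. Under the constraint $|Q|\le k$, their Algorithm 3 achieves $\alpha\approx0.382$. That algorithm is also online: it is told the right-hand side of (1), and it then accepts or rejects each element on arrival. Their streaming algorithm runs one copy of it for each guess of this number.

Without costs, the same kind of rule achieves $1/2$ [2]. So costs alone permit $1/2$, and so does a cardinality constraint alone. We ask whether their combination forces a loss.

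**Conceptual contributions:** It does, and we compute the loss. For large $k$, the best coefficient in (1) is $0.41676\ldots$. More generally, suppose that $f(\mathrm{OPT})-s\,c(\mathrm{OPT})$ is positive and known within a factor $\Lambda$, where $s>1$. As $k\to\infty$, the largest fraction $\alpha$ of this quantity that an online algorithm can guarantee solves
$$(s-1)\ln\frac{(s-1)(1-\alpha)}{s-1-s\alpha}+\frac{\alpha}{1-\alpha}\ln\Lambda=1 .$$

**Lower bounds:** Our main result is the impossibility half of this statement (Theorem 5.1). It holds for randomized algorithms against an oblivious adversary, and it uses no complexity assumption. The same construction gives the bound $0.421$ when the value and cost of the optimum are known separately (Theorem 5.3). These bounds concern one irrevocable solution. They do not cover algorithms that discard accepted elements or choose among several solutions at the end.

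**Algorithmic contributions:** The matching algorithm replaces the fixed threshold of [11] by one that rises with the scaled value already collected (Theorem 4.1). It is deterministic and computes one marginal gain per element. For large $k$, it also improves the streaming guarantees of [10, 11] within the same $O(k\log k)$ space (Theorem 6.1).

## 2 Related work

**Submodular value minus cost:** Offline, the coefficient $1-1/\mathrm e$ is achievable [6, 8, 12]. Kazemi et al. [10] found the $0.382$ guarantee independently of [11]. In our notation, they earn a fraction $(s-1)/(2s-1)$ of $f(\mathrm{OPT})-s\,c(\mathrm{OPT})$. For large $k$, our fraction is strictly larger for every $s>1$. Deng et al. [4] convert online algorithms for this objective into posted-price procurement mechanisms.

**Streaming and online selection:** Badanidiyuru et al. [2] gave the streaming threshold algorithm without costs, together with the guessing technique used in Section 6. The closest hardness result is due to Feldman, Norouzi-Fard, Svensson and Zenklusen [7], who show that beating $1/2$ in one pass requires large memory. We borrow two ideas from their coverage construction: hiding an optimal element among indistinguishable ones, and letting later elements reach additional layers of the universe. Our paid stage (Appendix B.3) is a geometric version of that construction, with costs attached. Recent work on general streaming algorithms [14] and on random arrival order [1] concerns different models.

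**Rising thresholds:** Increasing thresholds, and lower bounds that stop a sequence of improving offers at an unknown time, are classical in one-way trading [5] and online knapsack [13]. Thresholds tied to the current solution value appear in online submodular maximization with preemption [3]. Each of our rounds follows the triangular pattern of Karp, Vazirani and Vazirani [9]. The new step is to couple the rounds with the paid stage so that the benchmark does not reveal the stopping time and the resulting bound is tight.

## 3 Problem definition

Let $V$ be a ground set and let $f:2^V\to\mathbb R_{\ge0}$ be monotone and submodular. Let $c(Q)=\sum_{e\in Q}c_e$ with $c_e\ge0$. We write $h(e\mid Q)=h(Q\cup\{e\})-h(Q)$, and $\mathrm{OPT}$ denotes a maximizer of $g=f-c$ among sets of size at most $k$. For a constant $s>1$, put
$$r=s-1,\qquad \tilde g=f-s\cdot c,\qquad B=\tilde g(\mathrm{OPT}).$$
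We call $B$ the *benchmark*.

**Problem 1 (Online-$k$-Constrained).** *The algorithm receives $k$, $s$, $\Lambda\ge1$ and an estimate $B_0>0$ with $B_0\le B\le\Lambda B_0$. The elements then arrive one at a time with their costs. Each must be accepted or rejected before the next arrives, and at most $k$ may be accepted.*

The algorithm may evaluate $f$ on any set of elements that have arrived, including rejected ones. Its memory and time are unrestricted. The instance and its order are fixed independently of the algorithm's random choices.

**Approximation guarantees:** An algorithm is *$\alpha$-competitive* if its output satisfies $\mathbb E[g(Q)]\ge\alpha B$ on every instance. Taking $\Lambda=1$ and $s=1/\alpha$ gives guarantee (1), with the information assumed in Theorem 6.1 of [11].

**The critical coefficient:** For $0<\alpha<r/s$, define
$$\Gamma(\alpha)=r\ln\frac{r(1-\alpha)}{r-s\alpha}+\frac{\alpha}{1-\alpha}\ln\Lambda. \tag{2}$$
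The first term equals $r\ln\big(1+\alpha/(r-s\alpha)\big)$, so $\Gamma$ increases continuously from $0$ to $\infty$. Let $\alpha^*(s,\Lambda)$ be the solution of $\Gamma(\alpha)=1$. In particular,
$$\alpha^*(s,1)=\frac{r\,(\exp(1/r)-1)}{s\exp(1/r)-r}\ >\ \frac{s-1}{2s-1},$$
where the inequality follows by applying $\ln(1+x)<x$ to the first term of $\Gamma$.

**Problem instances:** In our hard instances, each element $e$ has a set $S_e$ in a measure space, and $f(Q)$ is the measure of $\bigcup_{e\in Q}S_e$. Only the finitely many cells of the Venn diagram matter. Hence $f$ is a weighted coverage function, as in team formation with weighted skills.

## 4 The Rising-Threshold algorithm

A high threshold protects against filling the solution with weak elements. A low threshold protects against rejecting the optimum. Algorithm 1 starts low and raises the threshold as fast as the value already collected permits.

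> **Algorithm 1: Rising-Threshold**
>
> **Input:** Stream $V$, scaled objective $\tilde g$, cardinality $k$, estimate $B_0$, coefficient $\alpha<r/s$.
> **Output:** Solution $Q$.
>
> 1. Set $Q\gets\emptyset$.
> 2. For each arriving element $e$:
>    - Set $H\gets\tilde g(Q)$ and $\tau\gets\frac1r\big(H+(r-s\alpha)\max\{B_0,\,H/\alpha\}\big)$.
>    - If $|Q|<k$ and $\tilde g(e\mid Q)\ge\tau/k$, add $e$ to $Q$.
> 3. Return $Q$.

Appendix A proves the following guarantee.

**Theorem 4.1.** *Suppose that $0<\alpha<r/s$ and $\Gamma(\alpha)\le k/(k+1/\alpha)$. Then the output of Algorithm 1 satisfies $g(Q)\ge\alpha\tilde g(O)$ for every set $O$ with $|O|\le k$ and $B_0\le\tilde g(O)\le\Lambda B_0$. In particular, for every fixed $0<\alpha<\alpha^*(s,\Lambda)$, the algorithm is $\alpha$-competitive for all sufficiently large $k$.*

**Running time and space:** The algorithm stores at most $k$ elements and evaluates $f$ once per arrival.

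## 5 The lower bound

We now show that no online algorithm does asymptotically better. The proof is in Appendix B.

**Theorem 5.1.** *Fix $s>1$, $\Lambda\ge1$ and $\alpha>\alpha^*(s,\Lambda)$. For all sufficiently large $k$, no randomized algorithm for Problem 1 is $\alpha$-competitive. This holds on weighted coverage instances with $O(k^3)$ elements in which every optimal solution also maximizes $\tilde g$.*

**The construction:** Consider $\Lambda=1$. The stream opens with rounds of free elements that cover increasingly large parts of one region. After some round, the free elements stop and costly elements arrive. The optimum combines hidden elements of the last free round with hidden costly elements.

The costly elements also cover a second region, whose value is exactly cancelled by the scaled cost of the optimum. The benchmark therefore equals $1$ wherever the rounds stop. To be ready for an early stop, the algorithm must accept small free elements. Being ready for every stop takes about $\Gamma(\alpha)k$ elements.

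**Corollary 5.2.** *Let $z^*\approx0.71456$ be the root of $\exp(-z)=1-z^2$ in $(0,1)$, and let $\bar\alpha=z^*/(1+z^*)\approx0.41676$. Fix $\alpha\in(0,1)$, and consider online algorithms that are told $\alpha f(\mathrm{OPT})-c(\mathrm{OPT})$. For all sufficiently large $k$:*

- *if $\alpha<\bar\alpha$, a deterministic algorithm achieves (1);*
- *if $\alpha>\bar\alpha$, no randomized algorithm achieves (1) in expectation.*

*Proof.* If the announced number is not positive, the empty set suffices. Otherwise take $s=1/\alpha$ and $\Lambda=1$. If $\alpha\ge1/2$, then $\alpha\ge r/s>\alpha^*(s,1)$. If $\alpha<1/2$, put $z=\alpha/(1-\alpha)=1/r$. Then $\Gamma(\alpha)=-\ln(1-z^2)/z$, which increases with $z$ and equals $1$ at $z^*$. Apply Theorems 4.1 and 5.1. ∎

**Knowing more about the optimum:** Kazemi et al. [10] tune the scaling constant to the ratio between the value and the cost of the optimum. For online algorithms, this extra information improves the coefficient in (1) by less than $0.005$. The proof is in Appendix C.

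**Theorem 5.3.** *For all sufficiently large $k$, no randomized online algorithm that accepts at most $k$ elements and is told both $f(\mathrm{OPT})$ and $c(\mathrm{OPT})$ guarantees*
$$\mathbb E[g(Q)]\ge0.421\,f(\mathrm{OPT})-c(\mathrm{OPT}).$$
*This holds for weighted coverage functions.*

## 6 The streaming algorithm

If several solutions may be kept, the estimate can be guessed as in [2]. Appendix D gives the details.

**Theorem 6.1.** *Fix $s>1$ and $0<\alpha<\alpha^*(s,1)$. For all sufficiently large $k$, there is a deterministic one-pass algorithm that needs no estimate, stores $O(k\log k)$ elements, and returns $Q$ with $|Q|\le k$ and*
$$g(Q)\ge\alpha\max_{|O|\le k}\tilde g(O).$$
*In particular, it achieves (1) for any fixed $0<\alpha<\bar\alpha$.*

For large $k$, this exceeds the guarantee conjectured to be optimal for streaming in Section 3.1 of the arXiv version of [10]. We make no optimality claim in the streaming model.

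## 7 Conclusions

For large $k$, the golden-ratio guarantee of [11] can be raised to any constant below $0.41676\ldots$ with the same information and the same irrevocable decisions. It cannot be raised above that constant. Cost scaling with a rising threshold is asymptotically optimal for every $s>1$ and every accuracy of the estimate, and randomization does not help. When $f(\mathrm{OPT})$ and $c(\mathrm{OPT})$ are known separately, our bounds do not match: the optimal coefficient lies between $0.4167$ and $0.421$.

## A Analysis of Algorithm 1

We prove Theorem 4.1. Rescale so that $B_0=1$. The threshold is then
$$\tau(H)=\begin{cases}(H+r-s\alpha)/r,&0\le H\le\alpha,\\ (1-\alpha)H/\alpha,&H\ge\alpha.\end{cases}$$
This function is positive, continuous and increasing. Its slope is at most $1/\alpha$, since $\alpha<r$. The value $\tilde g(Q)$ starts at $f(\emptyset)\ge0$ and increases with each acceptance.

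Let $Q$ be the output, $H=\tilde g(Q)$ and $b=\tilde g(O)\in[1,\Lambda]$. Since $g(Q)\ge H$, we may assume that $H<\alpha b$.

**The solution is not full.** Let $\Psi(h)=\int_0^h dx/\tau(x)$. Direct integration gives $\Psi(\alpha\Lambda)=\Gamma(\alpha)$.

An acceptance at value $h$ increases the value by at least $\tau(h)/k$. On the interval $[h,h+\tau(h)/k]$, the threshold is at most $\tau(h)(1+1/(\alpha k))$. So each acceptance increases $\Psi$ by at least $1/(k+1/\alpha)$.

If $|Q|=k$, then $\Psi(H)\ge\Gamma(\alpha)$, and hence $H\ge\alpha\Lambda\ge\alpha b$. This contradicts our assumption, so $|Q|<k$.

**Comparing $Q$ with $O$.** Every $o\in O\setminus Q$ therefore failed the threshold test. By submodularity and the monotonicity of the threshold, $f(o\mid Q)\le s\,c_o+\tau(H)/k$. Consequently,
$$f(O)\le f(Q)+\sum_{o\in O\setminus Q}f(o\mid Q)\le f(Q)+s\,c(O)+\tau(H),$$
that is, $f(Q)\ge b-\tau(H)$. Using the identity $s\,g(Q)=r f(Q)+H$ and the bound $\max\{1,H/\alpha\}\le b$, we obtain
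$$s\,g(Q)\ge rb-r\tau(H)+H=rb-(r-s\alpha)\max\{1,H/\alpha\}\ge s\alpha b.\qquad∎$$

## B Analysis of the lower bound

Throughout Appendices B and C, $o(1)$ refers to $k\to\infty$ with the other parameters fixed, and it is uniform over algorithms. Put
$$m=k-\lceil\sqrt k\rceil,\qquad J=\lceil\sqrt k\rceil-1,\qquad p=k^{-1/4}.$$
Thus $m+J+1=k$.

### B.1 Blocks and leaders

Let $\Omega=[0,1]^{\mathbb N}$ carry the product of uniform measures. Let $\mu$ be its product with Lebesgue measure on $\mathbb R\times\Omega$, whose points we write as $u=(x,\omega)$. Each position $e$ in the stream has its own coordinate $\omega_e$. Infinitely many other coordinates are kept *spare*. We set $f(Q)=\mu\big(\bigcup_{e\in Q}S_e\big)$.

A *block* with region $A_i$, rate $p_i$ and cost $c_i$ consists of $k^2$ consecutive elements. Each element $e$ of the block has cost $c_i$ and set
$$S_e=\{(x,\omega)\in A_i:\ \omega_e\le p_i\}.$$
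One element of each block, chosen uniformly and independently, is its *leader*.

Call a function *admissible* if it is a fixed measurable function of $x$, the spare coordinates, and the leaders' coordinates listed by block. By symmetry, its integral does not depend on which elements are the leaders. The indicator of each region $A_i$ will be admissible and will involve only leaders of earlier blocks.

Each stream is a sequence of blocks followed by one *closing element*. All our streams have three properties:

- Their sets lie in a region $U=X\times\Omega$, where $X$ is an interval of length $O(1)$.
- Every rate is at most $p$.
- The closing element has measure $o(1)$.

Expectations include the choice of leaders. A guarantee that holds on every instance also holds after this averaging.

The next lemma bounds the profit of any algorithm by a linear function of its expected acceptance counts. Let $\chi(w)=1-w+w\ln w$, with $\chi(0)=1$.

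**Lemma B.1.** *Let $n_i$ be the expected number of elements that an online algorithm accepts from block $i$. For an admissible $w:U\to[0,1]$, let $W_i=p_i\int_{A_i}w\,d\mu$. Then*
$$\mathbb E[g(Q)]\le\int_U\chi(w)\,d\mu+\sum_i n_i(W_i-c_i)+o(1).$$

*Proof.* Let $Q_i$ be the set accepted from block $i$. Nothing shown up to the end of that block depends on its leader, so the leader is independent of $Q_i$. The expected number of leaders in $Q$ is therefore $\sum_i n_i/k^2\le1/k$. Let $Q'$ be $Q$ without the leaders and the closing element. It follows that $\mathbb E[f(Q)]\le\mathbb E[f(Q')]+o(1)$.

Fix the leaders and $Q$. No region depends on the coordinate of a non-leader. Integrating out those coordinates gives
$$f(Q')=\int_U\Big(1-\prod_{i:\,u\in A_i}(1-p_i)^{|Q'\cap Q_i|}\Big)\,d\mu(u).$$
Put $Z(u)=\sum_{i:\,u\in A_i}p_i|Q_i|$. Since $1-p_i\ge\exp(-p_i/(1-p))$, the integrand is at most
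$$1-\exp\Big(-\frac{Z}{1-p}\Big)\le\frac{1-\exp(-Z)}{1-p}\le1-\exp(-Z)+\frac p{1-p}.$$
The tangent to the concave function $1-\exp(-Z)$ at $Z=-\ln w$ gives
$$1-\exp(-Z)\le\chi(w)+wZ,$$
and this inequality also holds for $w=0$. Integrating, we get
$$f(Q')\le\int_U\chi(w)\,d\mu+\sum_i|Q_i|W_i+o(1).$$
Subtract $c(Q)\ge\sum_i|Q_i|c_i$ and take expectations. ∎

### B.2 Free rounds

Let $D_M=[0,M]\times\Omega$. A *round on $D_M$ with share $v\in(0,m/k]$* consists of $m$ blocks of cost zero. The region of its $i$-th block is $D_M$ minus the sets of the first $i-1$ leaders of this round. The rate of that block is
$$p_i=\frac{v}{m-(i-1)v}\le\frac1{k-m}\le p .$$
By induction, the $i$-th region contains a fraction $1-(i-1)v/m$ of each fiber $\{x\}\times\Omega$ of $D_M$. Hence every element of the round covers a fraction $v/m$ of each fiber. The $m$ leaders have disjoint sets, which together cover a fraction $v$.

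We will fix a sequence of $d$ rounds with numerical labels $0<t_1<\dots<t_d$. *Stream $\ell$* consists of the first $\ell$ rounds followed by an ending. All streams come with the same advance information. Appending empty sets makes their lengths equal, so knowing the length does not help.

Let $m\sigma_j$ be the expected number of elements accepted in round $j$. Since the algorithm is online, this number is the same in every stream containing that round. Define
$$Y_\ell=\sum_{j\le\ell}t_j\sigma_j,\qquad Y_0=0.$$

**Lemma B.2.** *Let $y_0=0,y_1,\dots,y_d$ be constants such that $Y_\ell\ge y_\ell-o(1)$ for every $\ell$. Then*
$$\sum_{\ell=1}^d\frac{y_\ell-y_{\ell-1}}{t_\ell}\le1+o(1).$$

*Proof.* The cardinality constraint in stream $d$ gives
$$\frac km\ge\sum_{\ell=1}^d\frac{Y_\ell-Y_{\ell-1}}{t_\ell}=\frac{Y_d}{t_d}+\sum_{\ell=1}^{d-1}Y_\ell\Big(\frac1{t_\ell}-\frac1{t_{\ell+1}}\Big).$$
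All coefficients on the right are positive. Substitute the lower bounds on $Y_\ell$ and use $k/m=1+o(1)$. ∎

### B.3 The paid stage

Suppose that the first $\ell$ rounds are on $D_1$ and that their shares equal their labels. Let $v=t_\ell<1$. Let $R$ be the region covered by the leaders of round $\ell$, and put $P=D_1\setminus R$. Thus $\mu(R)=v$ and $\mu(P)=1-v$.

The *paid stage* has parameters $\nu>0$, $C>0$ and $\theta\in[0,1)$. It introduces a new region $D^-=[-\nu,0)\times\Omega$, and we take $U=D_1\cup D^-$.

Each point of $P\cup D^-$ has a *release time* $T$. On $D^-$ we set $T=0$. On $P$, a spare coordinate determines $T$ according to the law
$$\Pr[T=0]=\theta,\qquad \Pr[T=j]=(1-\theta)\,p(1-p)^{j-1}\quad(j\ge1).$$

The stage has blocks $j=0,\dots,J-1$, all of rate $p$. The region $A_j$ consists of the points of $P\cup D^-$ with $T\le j$ that no earlier leader of this stage covers. The closing element covers the points of $P\cup D^-$ that these $J$ leaders miss.

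Every element costs $(C/\nu)\,\mu(S_e\cap D^-)$. In particular, the elements of block $j$ cost $Cp(1-p)^j$.

Let $O$ consist of the leaders of round $\ell$, the leaders of the paid stage, and the closing element. Their sets partition $U$, so
$$|O|=k,\qquad f(O)=1+\nu,\qquad c(O)=C. \tag{3}$$

**Lemma B.3.** *Suppose that constants $q\in(0,1]$ and $\rho>0$ satisfy*
$$\nu+\theta q(1-v)=(1+\rho)C,\qquad(1-\theta)q(1-v)=\rho(1+\rho)C. \tag{4}$$
*Let $\kappa=q(1+\rho v)/(1+\rho)$. On the stream just described, every online algorithm has*
$$\mathbb E[g(Q)]\le1-q+\rho^2C+\kappa\,(Y_\ell+\ln q)+o(1).$$

*Proof.* For the analysis only, extend the paid stage to all $j\ge J$, using fresh spare coordinates in place of leaders. Almost every point of $P\cup D^-$ is then covered by the leader of exactly one block, whose index we write as $T+L$.

The delay $L$ has law $\Pr[L=l]=p(1-p)^l$ for $l\ge0$. It is independent of $T$ and of whether the point lies in $P$ or $D^-$. The closing element consists of the points with $T+L\ge J$. By Markov's inequality, its measure is $O(1/(pJ))=o(1)$, as Lemma B.1 requires.

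**Choosing the weight.** Let $\gamma=1-\rho p/(1-p)$, which lies in $(0,1)$ for large $k$. Then
$$\gamma(1-p)=1-p-\rho p,\qquad \mathbb E[\gamma^L]=\frac1{1+\rho}.$$
Let $w_0=q$ on $D_1$ and $w_0=1$ on $D^-$. We apply Lemma B.1 with the admissible weight
$$w=q\ \text{ on }R,\qquad w=w_0\gamma^L\ \text{ on }P\cup D^-.$$

**The paid blocks.** Put $b_j=\int_{A_j}w_0\gamma^{j-T}d\mu$. The first equation of (4) says that $b_0=(1+\rho)C$.

For $j\ge1$, the region $A_j$ consists of the points of $A_{j-1}$ missed by that block's leader, together with the points released at time $j$. The second equation of (4) therefore gives
$$b_j=\gamma(1-p)\,b_{j-1}+\rho\,b_0\,p(1-p)^{j-1}.$$
By induction, $b_j=b_0(1-p)^j$.

On $A_j$, the remaining delay $T+L-j$ has the same law as $L$ and is independent of $w_0$ and $T$. Hence
$$W_j=\frac{p\,b_j}{1+\rho}=Cp(1-p)^j.$$
This is exactly the cost of an element of block $j$. The paid blocks thus contribute zero to the sum in Lemma B.1.

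**The free blocks.** The average of $w$ over $D_1$ is
$$qv+\frac{q(1-v)}{1+\rho}=\kappa.$$
A region from a round $j<\ell$ is a subset of $D_1$ defined by coordinates on which $w$ does not depend. The average of $w$ over it is therefore also $\kappa$.

A region from round $\ell$ is obtained from $D_1$ by removing part of $R$, where $w=q\ge\kappa$. The average of $w$ over it is at most $\kappa$.

So every block $i$ of round $j\le\ell$ has $W_i\le\kappa t_j/m$. In total, the free blocks contribute at most $\kappa Y_\ell$.

**The constant term.** As $k\to\infty$, the variable $\gamma^L$ converges in distribution to $\exp(-\rho\xi)$, where $\xi$ is exponential with mean $1$. We have
$$\mathbb E[\exp(-\rho\xi)]=\frac1{1+\rho},\qquad \mathbb E[\rho\xi\exp(-\rho\xi)]=\frac{\rho}{(1+\rho)^2}.$$
Since $\chi$ is continuous on $[0,1]$, for $a\in\{q,1\}$ we get
$$\mathbb E[\chi(a\gamma^L)]=1+\frac{a\ln a}{1+\rho}-\frac{(1+2\rho)a}{(1+\rho)^2}+o(1).$$
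Adding the two equations of (4) gives $\nu+q(1-v)=(1+\rho)^2C$. Summing over $R$, $P$ and $D^-$, we obtain
$$\begin{aligned}\int_U\chi(w)\,d\mu&=v(1-q+q\ln q)+(1-v+\nu)+\frac{(1-v)q\ln q}{1+\rho}-(1+2\rho)C+o(1)\\&=1-q+\rho^2C+\kappa\ln q+o(1).\end{aligned}$$
Adding the three contributions proves the lemma. ∎

### B.4 Proof of Theorem 5.1

An $\alpha$-competitive algorithm is also competitive for every smaller coefficient. We may therefore assume $\alpha^*(s,\Lambda)<\alpha<r/s$, so that $\Gamma(\alpha)>1$. Suppose that an $\alpha$-competitive algorithm exists, and give it the estimate $B_0=1$.

**Choosing the rounds.** Let $t_0=1-s\alpha/r\in(0,1)$ and $\bar t=\Lambda^{1/(1-\alpha)}$. Define
$$y(t)=\begin{cases}\ln\dfrac{1+rt}{s(1-\alpha)},&t_0\le t\le1,\\[2mm]\ln\dfrac1{1-\alpha}+\alpha(t-1),&1\le t\le\bar t.\end{cases}$$
This function is continuous and increasing, $y(t_0)=0$, and
$$\int_{t_0}^{\bar t}\frac{y'(t)}t\,dt=r\Big[\ln\frac t{1+rt}\Big]_{t_0}^1+\alpha\ln\bar t=\Gamma(\alpha)>1.$$
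We can thus fix labels $t_0<t_1<\dots<t_d\le\bar t$, independently of $k$, such that
$$\sum_{\ell=1}^d\frac{y(t_\ell)-y(t_{\ell-1})}{t_\ell}>1. \tag{5}$$

If $t_\ell<1$, round $\ell$ is on $D_1$ with share $t_\ell$. If $t_\ell\ge1$, it is on $D_{M_\ell}$ with share $m/k$, where $M_\ell=t_\ell^{1-\alpha}\in[1,\Lambda]$.

We now specify the ending of stream $\ell$ and show that $Y_\ell\ge y(t_\ell)-o(1)$.

**Case 1: $t_\ell<1$.** Put $v=t_\ell$, and end the stream with the paid stage. Choose
$$q=\frac{s(1-\alpha)}{1+rv},\qquad \rho=r,\qquad\theta=0,\qquad C=\frac{q(1-v)}{rs},\qquad\nu=sC.$$
Then $q=\exp(-y(v))\le1$, and (4) holds.

We first compute the benchmark. If a solution $S$ covers measure $u_0$ in $D_1$ and measure $u_1$ in $D^-$, then $c(S)\ge u_1/s$. Hence
$$\tilde g(S)\le u_0\le1,\qquad g(S)\le u_0+\frac rs u_1\le1+\frac rs\nu.$$
By (3), the set $O$ attains both bounds. Equality in the second bound forces $u_0=1$, $u_1=\nu$ and $c(S)=\nu/s$. Thus every optimal solution maximizes $\tilde g$, and $B=1$.

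With these parameters, $\kappa=1-\alpha$ and
$$1-q+r^2C=1-\frac{q(1+rv)}s=\alpha.$$
Lemma B.3 now gives
$$\alpha\le\mathbb E[g(Q)]\le\alpha+(1-\alpha)\big(Y_\ell-y(t_\ell)\big)+o(1),$$
as required.

**Case 2: $t_\ell\ge1$.** Put $M=M_\ell$ and $U=D_M$. End the stream with a free closing element that covers the part of $D_M$ missed by the leaders of round $\ell$. Its measure is $M(1-m/k)=o(1)$. All costs are zero, and $m+1\le k$ elements cover $U$. Therefore $B=M\in[1,\Lambda]$.

Let $z=\alpha/(1-\alpha)$, so that $1+z=1/(1-\alpha)$ and $M^{1+z}=t_\ell$. We apply Lemma B.1 with a weight that depends only on $x$:
$$w(x)=\begin{cases}(1-\alpha)M^{-z},&0\le x\le1,\\ (x/M)^z,&1<x\le M.\end{cases}$$
For $1\le M'\le M$, we have
$$\int_0^{M'}w(x)\,dx=(1-\alpha)M^{-z}(M')^{1+z}.$$
A block in a round on $D_{M'}$ with share $v$ has $W_i=(v/m)\int_0^{M'}w\,dx$. For both kinds of rounds, it follows that every block of round $j$ has $W_i\le(1-\alpha)M^{-z}t_j/m$.

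For the constant term, $\int_0^Mw\,dx=(1-\alpha)M$. Moreover,
$$\int_1^M z\,x^z\ln x\,dx=\alpha\,t_\ell\ln M-\alpha(1-\alpha)(t_\ell-1),$$
which yields
$$\int_0^Mw\ln w\,dx=(1-\alpha)M^{-z}\big(\ln(1-\alpha)-\alpha(t_\ell-1)\big)=-(1-\alpha)M^{-z}y(t_\ell).$$
Lemma B.1 therefore gives
$$\alpha M\le\mathbb E[g(Q)]\le\alpha M+(1-\alpha)M^{-z}\big(Y_\ell-y(t_\ell)\big)+o(1),$$
as required.

**Combining the cases.** We have shown that $Y_\ell\ge y(t_\ell)-o(1)$ for every $\ell$. For sufficiently large $k$, Lemma B.2 contradicts (5). Each stream has $O(k)$ blocks, and hence $O(k^3)$ elements. ∎

## C The lower bound with known value and cost

We prove Theorem 5.3. All rounds are on $D_1$, and every stream ends with a paid stage in which $\nu=C=1/9$.

**The optimum.** Each element now costs its measure in $D^-$, so $g(S)\le1$ for every $S$. By (3), the set $O$ is optimal, with $f(O)=10/9$ and $c(O)=1/9$. These values are the same in every stream. An algorithm with the stated guarantee must have
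$$\mathbb E[g(Q)]\ge0.421\cdot\frac{10}9-\frac19=\frac{3.21}9.$$

**Choosing the rounds.** Let $\rho_0=\sqrt{3.21}$. For $0<\rho\le\rho_0$, define
$$q(\rho)=\frac{5.79+\rho^2}9,\qquad v(\rho)=\frac{5.79-2\rho}{5.79+\rho^2},\qquad\theta(\rho)=\frac1{2+\rho}.$$
Here $q(\rho)\le1$, with equality at $\rho_0$. The function $v$ is decreasing and takes values in $(0,1)$. Since $q(1-v)=\rho(2+\rho)C$, both equations of (4) hold. Also,
$$1-q+\rho^2C=\frac{3.21}9.$$

Take $\rho_0>\rho_1>\dots>\rho_d>0$. Round $\ell$ has label and share $t_\ell=v(\rho_\ell)$, and the paid stage of stream $\ell$ uses $\theta(\rho_\ell)$. By Lemma B.3, the assumed guarantee forces
$$Y_\ell\ge-\ln q(\rho_\ell)-o(1).$$

**Counting accepted elements.** Apply Lemma B.2 with $y_\ell=-\ln q(\rho_\ell)$. As the grid becomes fine in $(0,\rho_0]$, the sum in that lemma tends to
$$\int_0^{\rho_0}\frac{q'(\rho)}{q(\rho)v(\rho)}\,d\rho=\int_0^{\rho_0}\frac{2\rho\,d\rho}{5.79-2\rho}=\frac{5.79}2\ln\frac{5.79}{5.79-2\rho_0}-\rho_0.$$
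The first term on the right exceeds $2.7925$, and $\rho_0<1.7917$. The integral is therefore greater than $1$. A sufficiently fine fixed grid contradicts Lemma B.2 for all large $k$. ∎

## D Analysis of the streaming algorithm

We prove Theorem 6.1. Since $\alpha<1$, it suffices to prove the guarantee for $f-f(\emptyset)$. We thus assume $f(\emptyset)=0$. Choose a constant $\Lambda>1$ for which $\Gamma(\alpha)<1$. Theorem 4.1 then applies for large $k$.

**Maintaining the guesses.** Let $\tau_0=(r-s\alpha)/r\in(0,1)$. Let $a$ be the largest value of $\tilde g(\{e\})$ seen so far, including the current element. While $a\le0$, we store nothing. Afterwards, we run one copy of Algorithm 1 for each estimate
$$B_0\in\{\Lambda^i:i\in\mathbb Z\}\cap[\,a/\Lambda,\ ka/\tau_0\,].$$
There are $O(\log k)$ copies at any time. At the end, we return the best of their solutions and the empty set, as measured by $g$.

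A copy with $B_0>ka/\tau_0$ requires a gain of at least $\tau_0B_0/k>a$ to accept its first element. It would have rejected every element so far. Starting it only when its estimate enters the interval therefore does not change its output.

**A correct guess survives.** Let $B^*=\max_{|O|\le k}\tilde g(O)$. If the final value of $a$ is not positive, then $B^*=0$ and the empty set suffices.

Otherwise, submodularity gives $a\le B^*\le ka$. The power $B_0$ of $\Lambda$ with $B_0\le B^*<\Lambda B_0$ lies in the final interval. Its copy is never dropped, because the lower endpoint only increases. By Theorem 4.1, that copy earns at least $\alpha B^*$. ∎
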